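# Sharp Bounds on the Gain of Representative Queries in Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for active learning penalize the distance between the query distribution and the data marginal. We determine, up to universal constants, how much a query algorithm can gain over passive learning for a given value of this penalty. Suppose that, for every conditional label distribution, $m$ adaptive queries achieve excess risk $\varepsilon$ while the query distribution stays within total variation $\rho$ of the marginal. For binary labels, predictions in $[-1,1]$ and the $\ell_1$ or hinge loss, we show that $\lambda m$ passive labels then achieve excess risk of order

$$
\varepsilon+\frac{\varepsilon\log(1/\varepsilon)}{\log(2\lambda)}+\Big(\frac{\varepsilon^2\rho}{\lambda}\Big)^{1/3}.
$$

This holds for every countable hypothesis class and every known marginal, and examples show that it is sharp in all three parameters. The middle term survives at $\rho=0$. In particular, queries that are each distributed exactly as the data can save a polynomial factor in labels.

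## 1 Introduction

Query algorithms in active learning (AL) are commonly designed to balance two goals. The queried points should be informative about the best hypothesis, and they should be representative of the data. Several risk bounds formalize the second goal by a distance between the data marginal $P_X$ and the query distribution $P_Q$. Wang and Ye [WY15] used the maximum mean discrepancy, and Shui et al. [Shu+20] used the Wasserstein distance. Menden, Saleh and Iske [MSI24] formulated an empirical risk minimization (ERM) principle for general integral probability metrics (IPMs). It assumes independent queries, and has since been used to interpret adaptive ones [MNG26].

At $P_Q=P_X$, this principle reduces to the passive Rademacher bound. It therefore leaves a basic question open: how far can an algorithm improve on passive learning while its representativeness term stays small?

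Known lower bounds for AL address other questions. Those of [Kää06, RR11, HY15] concern binary classifiers, choose a hard marginal, and are expressed through noise and complexity parameters. For fixed marginals, the gain from oversampling rare regions has been computed in particular models, such as linear regression [SM14] and bandits with finitely many contexts [SEK26]. Adaptive queries can be embedded in an independent sample if each has a bounded density conditionally on the past [HRS21], but a constraint on $P_Q$ gives no such conditional control.

We answer the question in the agnostic minimax setting. First, we show that a successful query algorithm forces the hypothesis class to be close in $L_1$ to a class of small Rademacher complexity. Second, we give matching examples. The main one is a class of linear predictors for which queries with $P_Q=P_X$ beat every passive learner, even one with polynomially more labels. To our knowledge, both the sharp trade-off and this separation are new.

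**Organization.** Section 2 recalls the ERM principle, defines the model and collects two standard tools. Section 3.1 bounds the possible gain, and Section 3.2 constructs settings that attain the bound. Appendix A treats general bounded losses.

## Notation

Let $P_X$ be a distribution on a standard Borel space $\mathbb X$, and let $\mathbb Y=\{-1,1\}$. Inner products and norms of functions refer to $P_X$. A conditional label distribution is described by $\eta(x)=\mathbb E[Y\mid X=x]\in[-1,1]$.

The hypothesis class $\mathfrak H$ is a countable set of measurable maps $\mathbb X\to[-1,1]$. Unless stated otherwise, the loss is

$$
\ell(y,u)=1-yu=|y-u|=\max(0,1-yu).
$$

For $\pm1$-valued hypotheses this is twice the 0–1 loss. The risk and the excess risk are

$$
R_\eta(h)=1-\langle\eta,h\rangle,\qquad \mathcal E_\eta(h)=R_\eta(h)-\inf_{h'\in\mathfrak H}R_\eta(h').
$$

For a function class $\mathcal G$ we write

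$$
\operatorname{Rad}_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i g(X_i),
$$

where the points $X_i\sim P_X$ and the uniform signs $\sigma_i$ are independent. Logarithms are natural, $[N]=\{1,\dots,N\}$, and $C$ denotes a universal constant that may change between occurrences.

## 2 Preliminaries

We measure representativeness by total variation, normalized as

$$
d(P_X,P_Q)=\sup_{0\le f\le1}\Big|\int f\,dP_X-\int f\,dP_Q\Big|.
$$

For this IPM, the ERM principle reads as follows.

**Theorem 1 (ERM principle for AL).** Let $\ell$ be any loss with values in $[0,1]$, and let $D_m$ be an i.i.d. sample from $P_QP_{Y|X}$. With probability at least $1-\delta$, every $h\in\mathfrak H$ satisfies

$$
R(h)\le\hat R(h;D_m)+d(P_X,P_Q)+2\operatorname{Rad}(\ell\circ\mathfrak H\circ D_m)+C\sqrt{\log(4/\delta)/m}.
$$

Here $\hat R$ is the empirical risk and $\operatorname{Rad}$ is the empirical Rademacher complexity.

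*Proof.* This is the total variation case of [MSI24, Theorem 2]. Apply [SB14, Theorem 26.5] under $P_QP_{Y|X}$. Changing the marginal costs at most $d(P_X,P_Q)$, since the conditional expected loss lies in $[0,1]$. ∎

**Remark.** No weaker metric is possible without assumptions on $\eta$. For our loss and $h\equiv1$, the largest difference between the risks under $P_X$ and $P_Q$, taken over all $\eta$, is exactly $2d(P_X,P_Q)$.

In particular, the Kantorovich case of [MSI24, Theorem 2] needs a regularity assumption on the labels, such as that of [Shu+20]. Take $\mathfrak H=\{1\}$, $P_Q=\delta_0$, $P_X=\delta_t$, $\eta(0)=1$ and $\eta(t)=-1$. The true risk is $2$, while that bound tends to $|t|$ as $m\to\infty$. The proof there applies a lemma on mixtures over a fixed label distribution to $P_{Y|X}$, which varies with $x$.

We now allow arbitrary dependence between the queries.

**Definition 1 (Representative Learners).** A query algorithm knows $P_X$ and $\mathfrak H$. It chooses $Q_1,\dots,Q_m\in\mathbb X$ sequentially, using earlier labels and internal randomness. Each query receives a fresh label with mean $\eta(Q_t)$. The algorithm then outputs $\hat h\in\mathfrak H$. Its query distribution is

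$$
P_Q^\eta=\frac1m\sum_{t=1}^m\operatorname{Law}(Q_t).
$$

We call it an *$(m,\varepsilon,\rho)$-learner* if, for every $\eta$,

$$
\mathbb E\,\mathcal E_\eta(\hat h)\le\varepsilon\qquad\text{and}\qquad d(P_X,P_Q^\eta)\le\rho.
$$

For i.i.d. queries, $P_Q^\eta$ is the distribution $P_Q$ of Theorem 1. Pool-based algorithms are a special case of the definition, and $\rho=1$ imposes no constraint.

**Definition 2 (Passive Risk).** A passive learner also knows $P_X$ and $\mathfrak H$. It observes $n$ i.i.d. labeled examples with marginal $P_X$ and outputs $\hat h\in\mathfrak H$. We denote by $\mathcal E_n^{\rm pas}$ the infimum of $\sup_\eta\mathbb E\,\mathcal E_\eta(\hat h)$ over all such learners.

We need two standard tools. Write $\nu_\eta$ for the law of the output of a query algorithm under $\eta$, and $\eta_x$ for the label distribution at $x$.

**Lemma 1.** For any two conditional label distributions $\xi$ and $\zeta$,

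$$
\operatorname{KL}(\nu_\xi\|\nu_\zeta)\le m\int\operatorname{KL}(\xi_x\|\zeta_x)\,dP_Q^\xi(x).
$$

*Proof.* By the chain rule, the right side is the divergence between the laws of the full transcripts, since the rule for choosing queries is the same under both; see [LS20, Lemma 15.1]. Data processing gives the claim. ∎

For a distribution $\mu$ on $\mathfrak H$ and $k>0$, set $\mathcal M_k=\{\nu:\operatorname{KL}(\nu\|\mu)\le k\}$. This set is closed under countable mixtures.

**Lemma 2.** Let $(f_h)_{h\in\mathfrak H}$ be functions with $\|f_h\|_2\le A$ and $|f_h|\le B$. Then

$$
\operatorname{Rad}_n\big(\{\mathbb E_{h\sim\nu}f_h:\nu\in\mathcal M_k\}\big)\le2A\sqrt{k/n}+Bk/n.
$$

*Proof.* Put $Z_h=\frac1n\sum_i\sigma_if_h(X_i)$ and let $0<t\le n/B$. Since $\cosh x\le1+x^2$ on $[-1,1]$, we have $\mathbb Ee^{tZ_h}\le e^{t^2A^2/n}$. For $\nu\in\mathcal M_k$, the Donsker–Varadhan inequality gives

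$$
t\,\mathbb E_{h\sim\nu}Z_h\le k+\log\mathbb E_{h\sim\mu}e^{tZ_h}.
$$

By Jensen's inequality, the complexity is at most $k/t+tA^2/n$. Choose $t=\min(n/B,\sqrt{kn}/A)$. ∎

We also use the minimax theorem [Sio58] in the following form. For a separately continuous, bi-affine function on a product of two convex sets, one of which is compact, supremum and infimum commute.

## 3 Limits of Representative Querying

Throughout this section, $0<\varepsilon\le1/2$, $0\le\rho\le1$, $\lambda$ is a positive integer, and $n=\lambda m$. Set

$$
\Phi=\varepsilon+\frac{\varepsilon\log(1/\varepsilon)}{\log(2\lambda)}+\Big(\frac{\varepsilon^2\rho}{\lambda}\Big)^{1/3}.
$$

### 3.1 Bounding the Passive Risk

Fix an $(m,\varepsilon,\rho)$-learner, and let $\mu=\nu_0$ be its output law when all labels are fair coins. Write $\bar\nu=\mathbb E_{h\sim\nu}h$. Running the learner on weak signals shows that every hypothesis is close to a mixture with small divergence from $\mu$.

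**Lemma 3.** Let $a>0$ and $0<b\le1$ satisfy $\rho b^2\le a^2$. For each $h\in\mathfrak H$ there are $K_h\in\mathcal M_{2ma^2}$ and a decomposition $h-\bar K_h=u_h+w_h$ such that

$$
\|u_h\|_2\le\frac{2\varepsilon}{a},\qquad|u_h|\le\frac{2\varepsilon b}{a^2},\qquad\|w_h\|_1\le\frac{2\varepsilon}{b},\qquad|w_h|\le2.
$$

*Proof.* The set $\mathcal V=\{v:\|v\|_2\le a,\ |v|\le b\}$ is convex and weakly compact in $L_2$. Regard $v\in\mathcal V$ as a conditional mean, using a representative bounded by $b$ everywhere. A sign with mean $v(x)$ has divergence at most $v(x)^2$ from a fair sign. Lemma 1 and representativeness therefore give

$$
\operatorname{KL}(\nu_v\|\mu)\le m\int v^2\,dP_Q^v\le m(a^2+\rho b^2)\le2ma^2.
$$

The risk guarantee gives $\langle v,h-\bar\nu_v\rangle\le\varepsilon$. Hence

$$
\sup_{v\in\mathcal V}\ \inf_{\nu\in\mathcal M_{2ma^2}}\langle v,h-\bar\nu\rangle\le\varepsilon.
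$$

By the minimax theorem, there is $K_h\in\mathcal M_{2ma^2}$ such that $g=h-\bar K_h$ satisfies

$$
\langle v,g\rangle\le2\varepsilon\qquad\text{for all }v\in\mathcal V.\tag{1}
$$

Let $u$ be $g$ clipped to $[-\tau,\tau]$, where $\tau=2\varepsilon b/a^2$, and put $w=g-u$. Pointwise, we have $|w|\le2$, $ug\ge u^2$ and $ug\ge\tau|w|$.

If $\|u\|_2>2\varepsilon/a$, then $v=au/\|u\|_2$ lies in $\mathcal V$ and has $\langle v,g\rangle\ge a\|u\|_2>2\varepsilon$, contrary to (1). Thus $\|u\|_2\le2\varepsilon/a$. It follows that $v=a^2u/(2\varepsilon)$ lies in $\mathcal V$, and (1) gives $b\|w\|_1\le\langle v,g\rangle\le2\varepsilon$. ∎

Iterating this lemma yields a converse to the ERM principle.

**Theorem 2 (Converse ERM Principle).** Suppose that an $(m,\varepsilon,\rho)$-learner exists. Then there is a uniformly bounded class $\tilde{\mathfrak H}=\{\tilde h:h\in\mathfrak H\}$ with

$$
\sup_{h\in\mathfrak H}\|h-\tilde h\|_1+\operatorname{Rad}_n(\tilde{\mathfrak H})\le C\Phi.\tag{2}
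$$

Consequently, $\mathcal E_n^{\rm pas}\le C\Phi$.

*Proof.* We may assume $\rho\ge\varepsilon$, since replacing $\rho$ by $\max(\rho,\varepsilon)$ at most doubles $\Phi$. Put $s=(\varepsilon^2\rho/\lambda)^{1/3}$.

*Scales.* Start from $a_0=1$ and set

$$
a_j=\max\big(\sqrt\rho,\ a_{j-1}/\sqrt{2\lambda}\big)
$$

up to the first index $L\ge0$ with $a_L=\sqrt\rho$. Then $L\le1+\log(1/\varepsilon)/\log(2\lambda)$. Put $b_j=1$ for $j\le L$. With $I=\lceil\log_2(1/\varepsilon)\rceil$, continue by

$$
a_{L+i}=2^{-i}\sqrt\rho,\qquad b_{L+i}=2^{-i},\qquad1\le i\le I.
$$

Write $J=L+I$ and $\alpha_i=2^i\varepsilon$. We have $a_J\le\varepsilon$, and $\rho b_j^2\le a_j^2$ for all $j$. Let $K_h^j,u_h^j,w_h^j$ be given by Lemma 3 for $(a_j,b_j)$.

*Decomposition.* For $h\in\mathfrak H$, run the Markov chain $h_0=h$, $h_{j+1}\sim K^j_{h_j}$. Telescoping gives

$$
h=\sum_{j=0}^J(U_j+W_j)+T,\qquad U_j=\mathbb Eu^j_{h_j},\quad W_j=\mathbb Ew^j_{h_j},\quad T=\mathbb Eh_{J+1}.
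$$

For $j\ge1$ and every starting point, the law of $h_j$ is a mixture of the distributions $K^{j-1}_{h'}$. It therefore belongs to $\mathcal M_k$ with

$$
k/n=2a_{j-1}^2/\lambda.\tag{3}
$$

Define $\tilde h$ by deleting $U_0$, the terms $W_0,\dots,W_L$, and every $W_{L+i}$ with $\alpha_i\le s$. Lemma 3 gives

$$
\|h-\tilde h\|_1\le2\varepsilon(L+2)+\sum_{\alpha_i\le s}2\alpha_i\le2\varepsilon(L+2)+4s\le C\Phi.
$$

*Complexity.* As $h$ varies, each remaining term ranges over a function class. The sum of their Rademacher complexities bounds $\operatorname{Rad}_n(\tilde{\mathfrak H})$. We estimate each by Lemma 2 and (3).

For $U_j$ with $j\ge1$, put $q_j=a_{j-1}/(a_j\sqrt\lambda)$. Then $q_j\le\sqrt2$ for $j\le L$, and $q_j=2/\sqrt\lambda$ for $j>L$. The complexity is at most

$$
4\sqrt2\,\varepsilon q_j+4\varepsilon q_j^2\le14\varepsilon q_j.
$$

These contributions sum to at most $20\varepsilon L+28\varepsilon I/\sqrt\lambda$. This is at most $C\Phi$, because $\log(2\lambda)\le2\sqrt\lambda$.

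For $W_{L+i}$ with $\alpha_i>s$, we have $\|w_h^{L+i}\|_2^2\le2\|w_h^{L+i}\|_1\le4\alpha_i$ and $k/n=8s^3/\alpha_i^2$. The complexity is at most

$$
8\sqrt2\,s\,(s/\alpha_i)^{1/2}+16s\,(s/\alpha_i)^2\le28s\,(s/\alpha_i)^{1/2}.
$$

These bounds form a geometric series with sum at most $96s$.

Finally, $T$ contributes at most $2\sqrt2\,a_J+2a_J^2\le4\varepsilon$. This proves (2).

*Passive learner.* Choose $\hat h\in\mathfrak H$ to maximize $\frac1n\sum_iY_i\tilde h(X_i)$ over $h$, up to an additive $\varepsilon$. Symmetrization gives, for every $\eta$,

$$
\mathbb E\,\mathcal E_\eta(\hat h)\le\varepsilon+2\sup_h\|h-\tilde h\|_1+2\operatorname{Rad}_n(\tilde{\mathfrak H})\le C\Phi.\qquad∎
$$

**Remark.** Chaining with divergences in place of cardinalities appears in [AB07, AAV18]. Splitting a class into an $L_1$-small part and a part controlled by chaining is familiar from Bernoulli processes [BL14]. The new ingredient here is the extraction of the chain from a query algorithm.

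Taking $\lambda=1$ turns Theorem 2 into a lower bound for every class and marginal. If a query algorithm keeps both its excess risk and its representativeness term below $\varepsilon$, then

$$
\varepsilon\log(1/\varepsilon)\ge\mathcal E_m^{\rm pas}/C.
$$

Thus no query strategy can bring the sum of these two quantities more than a logarithmic factor below the passive minimax risk.

### 3.2 Learning Settings that Attain the Bound

One might expect the logarithm to be an artifact of chaining, or to disappear once the passive learner has polylogarithmically more labels. Our main example rules out both possibilities.

The example consists of many separate learning problems, called blocks. A hypothesis assigns the weights $1,\frac12,\frac13,\dots$ to the blocks in an order of its choice. Solving a small random fraction of the blocks collects almost all of the weight, whereas spreading the labels evenly solves none of them. Write $H(k)=\sum_{r=1}^k1/r$, with $H(0)=0$.

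**Lemma 4.** If $A\subseteq[N]$ and $S$ is a uniformly random $k$-element subset of $[N]$, then

$$
\mathbb E\big[H(|A|)-H(|A\cap S|)\big]\le H(N)-H(k).
$$

*Proof.* Obtain $S$ from $[N]$ by deleting uniformly random elements one at a time. Suppose that $r$ elements remain, of which $c$ lie in $A$. If $c\ge1$, the next deletion lowers $H(c)$ by $1/c$ with probability $c/r$. If $c=0$, nothing changes. The expected decrease is thus at most $1/r$. Sum over $r=k+1,\dots,N$. ∎

**Theorem 3 (Exactly Representative Queries).** Fix $\varepsilon$ and $\lambda$. For all sufficiently large $m$, there are a marginal and a finite class of linear predictors $h(x)=w^Tx$, with $\|w\|_2\le1$ and $|h|\le1$, such that:

1. There is a non-adaptive $(m,\varepsilon,0)$-learner, and each of its queries has law $P_X$.
2. Every passive learner with $\lambda m$ labels has, for some $\eta$, expected excess risk at least
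$$
\frac{\varepsilon\log(1/\varepsilon)}{42\log(2\lambda)}.
$$
This holds even if it may output any function $\mathbb X\to[-1,1]$.

*Proof.* Set

$$
\kappa=(400\lambda)^{3/2},\qquad\Lambda=5+\log\kappa,\qquad N=\lceil\Lambda/\varepsilon\rceil,\qquad M=\lceil e^{2n/N}\rceil.
$$

Then $\Lambda\le21\log(2\lambda)$. Of these four numbers, only $M$ depends on $m$.

*The class.* Let $P_X$ be uniform on $[N]\times\{-1,1\}^M$, and call the first coordinate the block. Let $\mathfrak H$ consist of the functions

$$
h(i,z)=\frac{s_i\,z_{l_i}}{\pi(i)},
$$

where $s\in\{-1,0,1\}^N$, $l\in[M]^N$ and $\pi$ is a permutation of $[N]$. These functions are linear in $x=2e_i\otimes z$, with $\|w\|_2^2\le\frac14\sum_rr^{-2}<1$.

Given $\eta$, put $\theta_{il}=\mathbb E_z[\eta(i,z)z_l]$ and $v_i=\max_l|\theta_{il}|$. Bessel's inequality gives $\sum_l\theta_{il}^2\le1$. Moreover, $N\max_h\langle\eta,h\rangle=\Psi(v)$, where for $v\in[0,1]^N$

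$$
\Psi(v)=\max_\pi\sum_i\frac{v_i}{\pi(i)}=\int_0^1H\big(\#\{i:v_i>t\}\big)\,dt.\tag{4}
$$

*The queries.* Draw a uniformly random ranking $r$ of the blocks, and set

$$
t_i=\big(\kappa\,r(i)/N\big)^{1/3},\qquad m_i=\lceil64\,t_i^{-2}\log M\rceil.
$$

Visit the blocks in order of rank, and query $m_i$ independent uniform points of block $i$. Since $\sum_{j\le N}j^{-2/3}\le3N^{1/3}$ and $\log M\le2n/N+1$,

$$
\sum_im_i\le N+192N\kappa^{-2/3}\log M\le0.96\,m+2N\le m
$$

for large $m$. Draw the remaining queries from $P_X$ and ignore them. The number of queries spent at each rank is deterministic, and the block of each rank is uniform. Hence every query has law $P_X$.

*The output.* Let $\hat\theta_{il}$ be the empirical mean of $Yz_l$ in block $i$, and choose $l_i$ to maximize $|\hat\theta_{il}|$. Set $s_i=\operatorname{sign}\hat\theta_{il_i}$ if $|\hat\theta_{il_i}|\ge t_i/2$, and $s_i=0$ otherwise. Put $\hat v_i=s_i\hat\theta_{il_i}$, and choose $\pi$ to attain $\Psi(\hat v)$. This defines $\hat h$.

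*The active risk.* Let $\gamma=1/(4H(N))$. Consider the event $G$ that

- $|\hat\theta_{il}-\theta_{il}|\le t_i/4$ for all $i,l$, and
- $|\hat\theta_{il}-\theta_{il}|\le\gamma$ for all $i,l$ with $|\theta_{il}|\ge t_i/4$.

By Bessel's inequality, the second condition concerns at most $16/t_i^2$ indices in block $i$. Conditionally on $r$, Hoeffding's inequality gives

$$
\Pr(G^c\mid r)\le\frac{2N}{M}+\sum_i32\,t_i^{-2}e^{-m_i\gamma^2/2}.
$$

The right side does not depend on $r$ or $\eta$, and it tends to zero as $m\to\infty$.

Put $v_i'=v_i\mathbf 1\{v_i\ge t_i\}$. On $G$ we have

$$
s_i\theta_{il_i}\ge\hat v_i-\gamma,\qquad\hat v_i\ge v_i'-\gamma.
$$

For the first inequality, note that $s_i\ne0$ forces $|\theta_{il_i}|\ge t_i/4$. The second is trivial unless $v_i\ge t_i$. In that case an index attaining $v_i$ has empirical magnitude at least $\max(3t_i/4,\,v_i-\gamma)$, so $s_i\neq0$ and the inequality follows.

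On $G$ we therefore have $N\langle\eta,\hat h\rangle\ge\Psi(v')-1/2$. Since $N\mathcal E_\eta(\hat h)\le2H(N)$ always, for large $m$ and all $\eta$,

$$
N\,\mathbb E\,\mathcal E_\eta(\hat h)\le1+\mathbb E[\Psi(v)-\Psi(v')].\tag{5}
$$

Fix $t\in(0,1)$, and let $A=\{i:v_i>t\}$ and $S=\{i:t_i\le t\}$. Then $S$ is a uniformly random subset of size $k=\lfloor Nt^3/\kappa\rfloor$, and $A\cap S\subseteq\{i:v_i'>t\}$. Also,

$$
H(N)-H(k)\le1+\log N-\log(k+1)\le1+\log(\kappa/t^3).
$$

Lemma 4 and (4) now yield

$$
\mathbb E[\Psi(v)-\Psi(v')]\le\int_0^1\big(1+\log(\kappa/t^3)\big)\,dt=4+\log\kappa.
$$

By (5), the expected excess risk is at most $\Lambda/N\le\varepsilon$.

*The passive risk.* Draw $l_1^*,\dots,l_N^*$ independently and uniformly from $[M]$, and let $\eta(i,z)=z_{l_i^*}$. The best hypothesis has $\langle\eta,h\rangle=H(N)/N$.

Given a passive sample $D$ of size $n$, the index $l_i^*$ is uniform on the set $\mathcal C_i$ of coordinates that agree with all labels observed in block $i$. Thus

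$$
\big\|\mathbb E[\eta\mid D]\big\|_2^2=\frac1N\sum_i\frac1{|\mathcal C_i|}.
$$

Given the number $n_i$ of sample points in block $i$, the variable $|\mathcal C_i|-1$ has law $\operatorname{Bin}(M-1,2^{-n_i})$. A variable $B\sim\operatorname{Bin}(M-1,p)$ satisfies $\mathbb E[1/(1+B)]\le1/(Mp)$. Hence

$$
\mathbb E\frac1{|\mathcal C_i|}\le\frac{\mathbb E\,2^{n_i}}M=\frac{(1+1/N)^n}{M}\le e^{-n/N}.
$$

By the Cauchy–Schwarz inequality, every output $g$ with $|g|\le1$ has $\mathbb E\langle\eta,g\rangle\le e^{-n/(2N)}$. Since $H(N)>\log N$, its expected excess risk is at least $(\log N)/N$ for large $m$. The claim follows from $1/\varepsilon\le N\le2\Lambda/\varepsilon$. ∎

The gain comes entirely from dependence between the queries. Conditionally on the ranking, the sample is strongly biased, but $P_Q$ does not register this bias. The effect on label complexity is polynomial: for any $A\ge1$ and any $\lambda<\frac12\varepsilon^{-1/(42A)}$, there is a setting in which $\lambda m$ passive labels do not even achieve excess risk $A\varepsilon$.

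The other two terms of $\Phi$ arise from a rare region. The benefit of oversampling such a region is well known [SM14, SEK26], and we only need to choose its mass.

**Theorem 4 (Rare Regions).** Fix $\varepsilon,\rho,\lambda$. For all sufficiently large $m$, there are a marginal and a finite class of binary classifiers that admit an $(m,\varepsilon,\rho)$-learner and satisfy

$$
\mathcal E_n^{\rm pas}\ge\tfrac1{12}\big(\varepsilon+(\varepsilon^2\rho/\lambda)^{1/3}\big).
$$

*Proof.* Let $p=\max\big(\varepsilon/2,\ \tfrac13(\varepsilon^2\rho/\lambda)^{1/3}\big)$ and $N=\lceil2pn\rceil$. For large $m$ we have $N\le3pn$. Give each point of $[N]$ mass $p/N$, and put the remaining mass on the point $0$. Let $\mathfrak H$ contain all $\pm1$-valued functions with $h(0)=1$.

Choose $\eta$ uniformly from $\mathfrak H$. A passive sample misses each point of $[N]$ with probability at least $1-np/N\ge1/2$, and the expected loss at a missed point is $1$. Hence $\mathcal E_n^{\rm pas}\ge p/2$, which implies the stated bound.

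If $p=\varepsilon/2$, every hypothesis has excess risk at most $\varepsilon$, so queries from $P_X$ suffice. Otherwise, query each point of $[N]$ exactly $r=\lfloor\rho m/N\rfloor$ times, and draw the other queries from $P_X$. Then $d(P_X,P_Q)\le\rho$. Moreover,

$$
\frac{\rho m}{N}\ge\frac{\rho}{3p\lambda}=\frac{9p^2}{\varepsilon^2}\ge1,
$$

so $r\ge4p^2/\varepsilon^2$. At each $x\in[N]$, predict the sign of the mean $\hat\eta(x)$ of these $r$ labels. The excess loss at $x$ is at most $2|\hat\eta(x)-\eta(x)|$. The expected excess risk is therefore at most $2p/\sqrt r\le\varepsilon$. ∎

Every $(m,\varepsilon,0)$-learner is also an $(m,\varepsilon,\rho)$-learner. Theorems 2–4 thus combine to the following statement.

**Theorem 5 (Sharp Trade-off).** The supremum of $\mathcal E_{\lambda m}^{\rm pas}$ over all $m$ and all pairs $(P_X,\mathfrak H)$ that admit an $(m,\varepsilon,\rho)$-learner lies between $\Phi/54$ and $C\Phi$.

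Table 1 lists some special cases.

| Representativeness | Passive labels | Largest passive risk | Example |
|---|---|---|---|
| $\rho\le\varepsilon$ | $m$ | $\Theta(\varepsilon\log(1/\varepsilon))$ | Theorem 3 |
| $\rho\le\varepsilon$ | $\lceil\varepsilon^{-\alpha}\rceil m$ | $\Theta(\varepsilon/\alpha)$ | Theorem 3 |
| unconstrained | $m$ | $\Theta(\varepsilon^{2/3})$ | Theorem 4 |
| unconstrained | $\lceil1/\varepsilon\rceil m$ | $\Theta(\varepsilon)$ | Theorem 4 |

*Table 1: The largest passive minimax risk compatible with excess risk $\varepsilon$ from $m$ queries. In the second row, $0<\alpha\le1$ and $\varepsilon\le2^{-1/\alpha}$. All implied constants are universal.*

## 4 Conclusion and Outlook

We determined the largest possible advantage of AL over passive learning as a function of the representativeness term. If this term is no larger than the target accuracy, as a useful ERM bound requires, the advantage in risk is at most logarithmic. The logarithm is attained with $P_Q=P_X$, and a passive learner may need polynomially more labels to remove it. At equal budgets, reducing the risk by a factor $S$ well above $\log(1/\varepsilon)$ requires a representativeness term of order at least $S^3\varepsilon$.

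Our comparison is minimax over all conditional label distributions, with a known marginal and a query algorithm that outputs a member of $\mathfrak H$. It does not limit gains under noise or smoothness assumptions. The class in Theorem 3 also has very high dimension. It remains open whether a similar separation occurs for norm-constrained predictors in moderate dimension.

## References

[AAV18] A. R. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS (2018).

[AB07] J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. J. Mach. Learn. Res. **8** (2007).

[BL14] W. Bednorz, R. Latała. On the boundedness of Bernoulli processes. Ann. of Math. **180** (2014).

[HRS21] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. FOCS (2021).

[HY15] S. Hanneke, L. Yang. Minimax analysis of active learning. J. Mach. Learn. Res. **16** (2015).

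[Kää06] M. Kääriäinen. Active learning in the non-realizable case. ALT (2006).

[LS20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press (2020).

[MNG26] J. Machnio, M. Nielsen, M. Mehdipour Ghazi. A mechanism-driven theory of phase transitions in active learning. arXiv:2607.00144 (2026).

[MSI24] V. Menden, Y. Saleh, A. Iske. Bounds on the generalization error in active learning. arXiv:2409.09078 (2024).

[RR11] M. Raginsky, A. Rakhlin. Lower bounds for passive and active learning. NeurIPS (2011).

[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA (2012).

[SB14] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press (2014).

[SEK26] M. Shahverdikondori, J. Etesami, N. Kiyavash. Active context selection improves simple regret in contextual bandits. arXiv:2605.20040 (2026).

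[Shu+20] C. Shui, F. Zhou, C. Gagné, B. Wang. Deep active learning: unified and principled method for query and training. AISTATS (2020).

[Sio58] M. Sion. On general minimax theorems. Pacific J. Math. **8** (1958).

[SM14] S. Sabato, R. Munos. Active regression by stratification. NeurIPS (2014).

[WY15] Z. Wang, J. Ye. Querying discriminative and representative samples for batch mode active learning. ACM Trans. Knowl. Discov. Data **9** (2015).

## A General Bounded Losses

The proof of Theorem 2 uses that all hypotheses have the same risk when the labels are fair coins. This fails for the logistic and squared losses, which are also considered in [MSI24]. A different argument covers every bounded loss, at the cost of a logarithmic factor in the passive sample size.

In this appendix, $\mathbb X$, $\mathbb Y$ and $\mathfrak H$ are arbitrary finite sets with $|\mathbb Y|\ge2$, and $\ell$ takes values in $[0,1]$. A conditional label distribution is a family $\eta=(\eta_x)$ of distributions on $\mathbb Y$. Definitions 1 and 2 and Lemma 1 apply with labels drawn from $\eta_x$.

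**Theorem 6 (Bounded Losses).** Suppose that an $(m,\varepsilon,\varepsilon)$-learner exists, where $0<\varepsilon\le1/2$. For every integer $q\ge2$,

$$
\mathcal E^{\rm pas}_{2qJm}\le(3J+1)\varepsilon,\qquad\text{where}\quad J=\Big\lceil\frac{\log(\varepsilon^{-2}\log|\mathbb Y|)}{\log q}\Big\rceil.
$$

*Proof.* Randomized passive learners form a compact convex set. By the minimax theorem, it suffices to bound the Bayes excess risk under an arbitrary finitely supported prior on $\eta$. Let $Z_1,Z_2,\dots$ be the passive examples, let $D_t=(Z_1,\dots,Z_t)$, and write $R^*(\xi)=\min_hR_\xi(h)$.

Call a finitely valued random variable $U$ a *hint at time $t$* if it is generated from $(\eta,D_t)$ and independent randomness. For such a hint, put

$$
\xi=\mathbb E[\eta\mid D_t,U],\qquad\zeta=\mathbb E[\eta\mid D_t].
$$

Its *risk* is $\mathbb ER^*(\xi)$, and its *information* is

$$
I(U;Z_{t+1}\mid D_t)=\mathbb E\int\operatorname{KL}(\xi_x\|\zeta_x)\,dP_X(x).
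$$

At time $0$, the hint $U=\eta$ has risk $\mathbb ER^*(\eta)$ and information at most $\log|\mathbb Y|$.

We claim that a hint with information at most $\Delta>0$ can be replaced by one with information at most $\Delta/q$. The time increases by at most $2qm$, and the risk by at most $3\varepsilon$.

Set $\xi_x'=\xi_x$ if $\operatorname{KL}(\xi_x\|\zeta_x)\le\Delta/\varepsilon$, and $\xi_x'=\zeta_x$ otherwise. By Markov's inequality, the modified set has expected $P_X$-mass at most $\varepsilon$. Run the query algorithm on freshly simulated labels from $\xi'$, and let $U'\in\mathfrak H$ be its output. Given $(D_t,U)$, this output is independent of $\eta$ and of all later examples. Therefore

$$
\mathbb ER_\eta(U')=\mathbb ER_\xi(U')\le\mathbb ER_{\xi'}(U')+\varepsilon\le\mathbb ER^*(\xi')+2\varepsilon\le\mathbb ER^*(\xi)+3\varepsilon.
$$

At any time $t'\ge t$, the variable $U'$ is a hint whose risk is at most $\mathbb ER_\eta(U')$.

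Since $\nu_\zeta$ is determined by $D_t$, Lemma 1 and representativeness give

$$
I(U';U\mid D_t)\le\mathbb E\operatorname{KL}(\nu_{\xi'}\|\nu_\zeta)\le m\Big(\Delta+\varepsilon\cdot\frac\Delta\varepsilon\Big)=2m\Delta.
$$

We now average over time, as in correlation rounding [RT12]. By the chain rule and data processing,

$$
\sum_{t'=t}^{t+2qm-1}I(U';Z_{t'+1}\mid D_{t'})\le I(U';U\mid D_t)\le2m\Delta.
$$

Some summand is at most $\Delta/q$, which proves the claim.

After $J$ replacements, we have a hint at a time $t\le2qJm$ with information at most $\varepsilon^2$ and risk at most $\mathbb ER^*(\eta)+3J\varepsilon$. For this hint, the inequalities of Pinsker and Jensen give

$$
\mathbb ER^*(\zeta)-\mathbb ER^*(\xi)\le\mathbb E\int d(\xi_x,\zeta_x)\,dP_X(x)\le\varepsilon.
$$

The Bayes excess risk from $D_t$ alone is $\mathbb ER^*(\zeta)-\mathbb ER^*(\eta)$, which is thus at most $(3J+1)\varepsilon$. ∎

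For binary labels and $\lambda\ge C\log^2(1/\varepsilon)$, the choice $q=\lfloor\sqrt\lambda\rfloor$ gives

$$
\mathcal E^{\rm pas}_{\lambda m}\le C\varepsilon\Big(1+\frac{\log(1/\varepsilon)}{\log(2\lambda)}\Big).
$$

In this range, and for $\rho\le\varepsilon$, the examples of Section 3.2 are therefore extremal, up to constants, among all finite learning problems with binary labels and a bounded loss.
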